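\documentclass[11pt,reqno,oneside]{amsart}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\theoremstyle{plain}
\newtheorem{maintheorem}{Theorem}
\renewcommand{\themaintheorem}{\Alph{maintheorem}}
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}[proposition]{Lemma}
\newtheorem{corollary}[proposition]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[proposition]{Definition}
\newtheorem{example}[proposition]{Example}
\newtheorem{remark}[proposition]{Remark}
\numberwithin{equation}{section}

\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\cL}{\mathcal L}
\newcommand{\cW}{\mathcal W}
\newcommand{\cN}{\mathcal N}
\newcommand{\cR}{\mathcal R}
\newcommand{\cM}{\mathcal M_\sigma}
\newcommand{\TV}{d_{\mathrm{TV}}}
\renewcommand{\le}{\leqslant}
\renewcommand{\ge}{\geqslant}

\title[Anomalous speed of Bayes posterior convergence]
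{Anomalous speed of Bayes posterior convergence for $\beta$-transformations observed in Gaussian noise}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
One orbit of $x\mapsto\beta x \bmod 1$, with a uniformly distributed initial point, is observed for $n$ steps in Gaussian noise of known level. The slope $\beta$ is unknown, and the prior has a continuous positive density on a compact subinterval of $(1,\infty)$. We prove that for Lebesgue almost every $\beta$ the posterior concentrates at distance $n^{-\alpha+o(1)}$ from $\beta$, where $\frac12<\alpha<1$, and that this exponent is locally minimax. It equals $\log\beta/(\log\beta+\gamma)$, where $\gamma$ is the average of an asymptotically additive sequence of potentials, and it takes every value in $(\frac12,1)$ as the noise level varies. The minimax exponent over the whole interval also exceeds $\frac12$. It is attained by the posterior and is the value of an ergodic optimization problem. Both results follow from a formula, valid for all pairs of slopes and sharp up to logarithms, for the number of observations needed to tell two slopes apart.
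\end{abstract}

\maketitle

\section{Introduction and statement of the main results}

\subsection{Bayesian inference for chaotic maps}

Suppose that a deterministic system depends on an unknown parameter and that one of its orbits is recorded with measurement errors. Bayes' rule turns the record into a probability measure on the parameters. How narrow is this measure after $n$ observations? In regular statistical models its width is of order $n^{-1/2}$.

Thermodynamic formalism was brought to this problem by McGoff, Mukherjee and Nobel \cite{MMN}, who proved posterior consistency for Gibbs measures observed directly or through noise. Our starting point is the paper of Lopes, Lopes and Varandas \cite{LLV}, which admits almost additive loss functions and asks for the speed of convergence. For directly observed Gibbs measures, it obtains exponential decay of the posterior mass outside a fixed neighborhood of the true parameter. Other consistency theorems appear in \cite{MMNP,SM}, general criteria for contraction in \cite{GV,Mi}, and a survey of the area in \cite{MMP}.

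In \cite{LLV,MMN} all the models live on one subshift of finite type. The parameter changes the weights of the itineraries, but the set of itineraries stays the same. In the classical families of chaotic interval maps, arbitrarily small changes of the parameter can create and destroy itineraries, and there is long-standing evidence that inference is then unusual. Berliner \cite{Be} exhibited very irregular likelihood functions. Hung \cite{Hu} argued, by means of shadowing, that a few stretches of the data carry most of the information on the parameter. Horbelt and Timmer \cite{HT} found errors decaying faster than $n^{-1/2}$ in numerical experiments. In the other direction, Lalley \cite{La} showed that for hyperbolic systems with homoclinic pairs, Gaussian noise prevents consistent recovery of the orbit itself. We know of no previous determination of the optimal rate for a family of mutually non-conjugate chaotic maps observed in noise.

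Here we determine the exponent of that rate for the $\beta$-transformations. It is neither $\frac12$ nor $1$. It depends on the noise level and on the statistics of the orbit of the point $1$.

The mechanism is as follows. Raising the slope by $\delta$ moves an orbit with a given itinerary by $O(\delta)$ at each step, which becomes detectable when $n\delta^2\approx1$. It also creates new words, of length $k\approx\log(1/\delta)/\log\beta$ and frequency about $\delta$, which follow the itinerary of $1$. Through the noise such a word is recognized only with probability about $e^{-\gamma k}$, so the new words become detectable when $n\delta e^{-\gamma k}\approx1$. We show that $0<\gamma<\log\beta$ at every noise level, so that the second effect always wins, and that the data contain essentially nothing more. The number $\gamma$ is the average of a non-additive sequence of potentials, of the kind considered in \cite{LLV}, although the loss function is the ordinary sum of squares.

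\subsection{Gibbs posterior inference}

We describe the procedure in the format of \cite{LLV,MMN}.

\subsubsection*{Model family}
Fix $\Theta=[\beta_-,\beta_+]$ with $1<\beta_-<\beta_+<\infty$. For $\theta\in\Theta$ let
$$
T_\theta\colon[0,1)\to[0,1),\qquad T_\theta x=\theta x \bmod 1.
$$

\subsubsection*{Observed system}
Fix a noise level $\tau>0$. When the parameter is $\beta$, the data are
$$
y_j=T_\beta^{\,j}x+\tau\xi_j,\qquad j\ge0,
$$
where $x$ is uniformly distributed in $[0,1)$ and the $\xi_j$ are standard Gaussian variables, independent of each other and of $x$. We write $P^n_\beta$ for the law of $(y_0,\dots,y_{n-1})$ and $\E_\beta$ for the corresponding expectation.

\subsubsection*{Loss functions and posterior distributions}
The prior $\Pi_0$ has a continuous, strictly positive density on $\Theta$. With
$$
\ell_n(\theta,x,y)=\frac1{2\tau^2}\sum_{j=0}^{n-1}(y_j-T_\theta^{\,j}x)^2,
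$$
the posterior of a Borel set $E\subset\Theta$ is
\begin{equation}\label{eq:post}
\Pi_n(E\mid y)=\frac{\int_E\int_0^1e^{-\ell_n(\theta,x,y)}\,dx\,d\Pi_0(\theta)}
{\int_\Theta\int_0^1e^{-\ell_n(\theta,x,y)}\,dx\,d\Pi_0(\theta)} .
\end{equation}
For this loss the Gibbs posterior is the usual Bayes posterior. We address three questions:
\begin{itemize}
\item[$\circ$] At what distance from the true parameter does $\Pi_n$ lie?
\item[$\circ$] Can another procedure come closer?
\item[$\circ$] Which dynamical quantity determines the answer?
\end{itemize}

The results are stated in the next subsection and illustrated in Section~\ref{sec:ex}. Section~\ref{sec:prelim} develops the combinatorics and the non-additive potentials, and Section~\ref{sec:proofs} contains the proofs of the theorems.

\subsection{Setting and main results}\label{sec:main}

The digits of $x$ in base $\theta$ are $d_i=\lfloor\theta T_\theta^{i-1}x\rfloor$, $i\ge1$. A word $w=w_1\dots w_l$, of length $|w|=l$, is \emph{$\theta$-admissible} if some $x\in[0,1)$ has these first digits. Such points form an interval, the cylinder of $w$. The word is \emph{$\theta$-full} if its cylinder has the maximal length $\theta^{-l}$. Let $\cL_\theta^l$ be the set of admissible words of length $l$, and let $\Omega_\theta$ be the subshift with this language. We denote the shift by $\sigma$ and the set of its invariant probability measures on $\Omega_\theta$ by $\cM(\Omega_\theta)$. The Parry measure $\mu_\theta$ is the absolutely continuous invariant probability measure of $T_\theta$. We also regard it as an element of $\cM(\Omega_\theta)$.

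To a word $w$ of length $l$ we associate the vector
$$
S_\theta(w)=\Big(\sum_{i=j+1}^{l}w_i\,\theta^{j-i}\Big)_{0\le j<l}\in\R^l .
$$
For admissible $w$ it is the orbit of the left endpoint of the cylinder. Let $q_w$ be the Gaussian density on $\R^l$ with mean $S_\theta(w)$ and covariance $\tau^2I$. For $w\in\cL^l_\theta$ define
\begin{equation}\label{eq:R}
R_\theta(w)=\int_{\R^l}\frac{q_w(y)^2}{\sum_{v\in\cL^l_\theta}q_v(y)}\,dy,
\qquad \varphi_\theta(w)=-\log R_\theta(w)\ge0 .
\end{equation}
If $w$ is observed in noise and a word is drawn from the resulting posterior on $\cL_\theta^l$, with uniform prior, then $R_\theta(w)$ is the probability of drawing $w$. We shall see that the potentials $d\mapsto\varphi_\theta(d_1\dots d_l)$ form an asymptotically additive sequence on $\Omega_\theta$. For $\nu\in\cM(\Omega_\theta)$ we may therefore put
\begin{equation}\label{eq:alpha}
\gamma(\theta,\nu)=\lim_{l\to\infty}\frac1l\int\varphi_\theta(d_1\dots d_l)\,d\nu(d),
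\qquad
\alpha(\theta,\nu)=\frac{\log\theta}{\log\theta+\gamma(\theta,\nu)} .
\end{equation}

The itinerary $a(\theta)=a_1a_2\ldots\in\Omega_\theta$ and the orbit $t_j=t_j(\theta)\in(0,1]$ of the point $1$ are defined by
$$
t_0=1,\qquad a_j=\lceil\theta t_{j-1}\rceil-1,\qquad t_j=\theta t_{j-1}-a_j .
$$

\begin{definition}
A parameter $\beta$ is \emph{regular with statistics $\nu$} if the empirical measures of $a(\beta)$ under $\sigma$ converge to $\nu$, if $t_j(\beta)<1$ for all $j\ge1$, and if $\log\min\{t_j(\beta),1-t_j(\beta)\}=o(j)$.
\end{definition}

\begin{maintheorem}\label{thm:A}
Lebesgue almost every $\beta\in\Theta$ is regular with statistics $\mu_\beta$. Let $\beta\in\Theta$ be any regular parameter, with statistics $\nu$, and put $\alpha=\alpha(\beta,\nu)$. Then $\frac12<\alpha<1$ and, for every $\varepsilon>0$,
$$
\lim_{n\to\infty}\E_\beta\,\Pi_n\big(\{\theta\colon n^{-\alpha-\varepsilon}<|\theta-\beta|<n^{-\alpha+\varepsilon}\}\mid y\big)=1 .
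$$
Moreover, every sequence of estimators $\hat\theta_n=\hat\theta_n(y_0,\dots,y_{n-1})$ satisfies
$$
\lim_{n\to\infty}\ \inf_{\theta\in\Theta,\ |\theta-\beta|\le n^{-\alpha}}P^n_\theta\big(|\hat\theta_n-\theta|\le n^{-\alpha-\varepsilon}\big)=0 .
$$
\end{maintheorem}

Contraction faster than $n^{-1/2}$ holds at all parameters, regular or not, and the worst case is an ergodic optimization problem. Put
$$
\alpha_*=\inf\{\alpha(\theta,\nu)\colon\theta\in\Theta,\ \nu\in\cM(\Omega_\theta)\}.
$$

\begin{maintheorem}\label{thm:B}
We have $\frac12<\alpha_*<1$, and there is $K'>0$ such that
$$
\sup_{\beta\in\Theta}\E_\beta\,\Pi_n\big(\{\theta\colon|\theta-\beta|\ge n^{-\alpha_*}(\log n)^{K'}\}\mid y\big)=O(n^{-2}).
$$
For every $\varepsilon>0$ and every sequence of estimators,
$$
\lim_{n\to\infty}\ \inf_{\theta\in\Theta}P^n_\theta\big(|\hat\theta_n-\theta|\le n^{-\alpha_*-\varepsilon}\big)=0 .
$$
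\end{maintheorem}

Both theorems rest on a comparison of two arbitrary slopes. For $\beta<\theta$ define
\begin{equation}\label{eq:D}
D(\beta,\theta)=\max\big\{\theta^{-|w|}R_\theta(w)\colon w\text{ is $\theta$-full and not $\beta$-admissible}\big\},
\end{equation}
and set $D(\theta,\beta)=D(\beta,\theta)$. The quantity being maximized is the probability of a new word times the probability of recognizing it. The next theorem says that, up to logarithms, $1/D$ observations are necessary and sufficient to tell the two slopes apart. We write $\TV$ for the total variation distance, with values in $[0,1]$.

\begin{maintheorem}\label{thm:C}
There are $K$ and $n_0$, depending only on $\Theta$ and $\tau$, such that for all $n\ge n_0$ and all distinct $\beta,\theta\in\Theta$:
\begin{enumerate}
\item[(a)] $\TV(P^n_\beta,P^n_\theta)\le(\log n)^K\sqrt{nD(\beta,\theta)}+n^{-1}$;
\item[(b)] if $nD(\beta,\theta)\ge(\log n)^K$, then $\TV(P^n_\beta,P^n_\theta)\ge1-n^{-20}$.
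\end{enumerate}
\end{maintheorem}

Finally we describe the dependence on the noise. Let $\bar x_\beta=\int x\,d\mu_\beta(x)$, and let $\pi_\beta(d)=\sum_{i\ge1}d_i\beta^{-i}$ for $d\in\Omega_\beta$.

\begin{proposition}\label{prop:noise}
For fixed $\beta$ and $\nu\in\cM(\Omega_\beta)$, the exponent $\alpha(\beta,\nu)$ is a continuous function of $\tau\in(0,\infty)$. It satisfies
$$
1-\alpha(\beta,\nu)\le\frac{2\beta}{\log\beta}\exp\Big(-\frac1{8(1+\beta)^2\tau^2}\Big)
$$
and, as $\tau\to\infty$,
$$
\alpha(\beta,\nu)=\frac12+\frac1{4\tau^2\log\beta}\int(\pi_\beta-\bar x_\beta)^2\,d\nu+o(\tau^{-2}).
$$
In particular it takes every value in $(\frac12,1)$.
\end{proposition}

\begin{remark}
Theorems~\ref{thm:A} and~\ref{thm:B} remain true if the uniform initial distribution is replaced by the Parry measure, in the sampling or in \eqref{eq:post}. Indeed, the density of $\mu_\theta$ lies between $1-\theta^{-1}$ and $(1-\theta^{-1})^{-1}$ \cite{Re}. The replacement thus changes probabilities and posterior masses by bounded factors, and each of the statistical assertions says that one of these is small.
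\end{remark}

\begin{remark}
Exponents produced by rare events that cannot be identified individually are familiar from the detection of sparse mixtures with independent data \cite{In,CW}. Our problem is reduced to one of that kind in Subsection~\ref{sec:C}. The reduction uses the constant slope and the fact that the languages increase with $\theta$. We make no claim for other families of maps.
\end{remark}

\section{Examples}\label{sec:ex}

\begin{example}[Perturbing the doubling map]
Let $\beta=2$ and $\theta=2+\delta$, with $\delta>0$ small, and let $k$ be the least integer with $\theta^k\delta\ge1$. A word fails to be $2$-admissible exactly when it contains the digit $2$. After this digit the orbit lies in $[0,\delta)$. Hence every word in \eqref{eq:D} contains $20^{k-1}$, and $20^k$ is one of these words. Lemma~\ref{lem:add} and \eqref{eq:per} below give
$$
D(2,2+\delta)=k^{O(1)}\,\delta^{1/\alpha(2,\nu_0)},
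$$
where $\nu_0$ is the Dirac measure at $0^\infty$. What reveals the perturbation is an excess of long stays near the fixed point $0$.
\end{example}

\begin{example}[The exponent depends on the orbit of $1$]
The density of $\mu_\beta$ is proportional to $\sum_{j\ge0}\beta^{-j}\mathbf 1_{[0,t_j)}$ \cite{Pa}, so $\mu_\beta$ tends to Lebesgue measure as $\beta\downarrow2$. Its mean tends to $\frac12$ and its variance to $\frac1{12}$. For $\nu=\mu_\beta$ and $\beta$ slightly larger than $2$, the coefficient of $\tau^{-2}$ in Proposition~\ref{prop:noise} is therefore close to $1/(48\log2)$.

By Parry's theorem, recalled in (B3) below, there are regular parameters $\beta_p\downarrow2$ with $a(\beta_p)=20^p(01)^\infty$. Their statistics are carried by orbits of period two, which tend to $\{\frac13,\frac23\}$. The coefficient is now close to $1/(144\log2)$. Thus, for fixed large $p$ and strong noise, the excess of the exponent over $\frac12$ at $\beta_p$ is about a third of the value given by the Parry measure.
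\end{example}

\section{Preliminaries}\label{sec:prelim}

The letters $C$ and $c$ denote positive constants that depend only on $\Theta$, $\tau$ and $\Pi_0$ and may change from line to line. We write $|\cdot|$ for the Euclidean norm of a vector.

\subsection{Hellinger distance}

For finite measures with densities $f$ and $g$ put $H(f,g)=\|\sqrt f-\sqrt g\|_2$. We use the following standard facts. The function $H^2$ is jointly convex and does not increase under Markov kernels. For probability measures, $\TV\le H$, the function $H^2$ is subadditive over products, and
\begin{equation}\label{eq:prod}
1-\TV(Q^{\otimes N},\tilde Q^{\otimes N})\le e^{-NH^2(Q,\tilde Q)/2}.
\end{equation}
Two Gaussian measures with covariance $\tau^2I$ and means $u,v$ satisfy $H\le|u-v|/\tau$.

\subsection{\texorpdfstring{$\beta$}{Beta}-expansions}

The following facts go back to R\'enyi \cite{Re} and Parry \cite{Pa}.

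\begin{enumerate}
\item[(B1)] A word $w$ of length $l$ is $\theta$-admissible if and only if $S_\theta(w)\in[0,1)^l$, and if and only if no suffix of $w$ exceeds lexicographically the prefix of $a(\theta)$ of the same length. Moreover $\theta^l\le\#\cL^l_\theta\le\theta^{l+1}/(\theta-1)$.
\item[(B2)] Put $z_\theta(\emptyset)=1$ and $z_\theta(wd)=\min\{1,(\theta z_\theta(w)-d)^+\}$. Let $x$ be uniform, let $w$ consist of its first $l$ digits, and let $z=T_\theta^lx$. Then $(w,z)$ has constant density $\theta^{-l}$ on the set $\{(w,z)\colon0\le z<z_\theta(w)\}$, and $T^j_\theta x=S_\theta(w)_j+\theta^{j-l}z$ for $j<l$.
\item[(B3)] The sequence $a(\theta)$ is strictly increasing in $\theta$, does not end in $0^\infty$, and satisfies $\sum_i a_i\theta^{-i}=1$. Any sequence $a$ that does not end in $0^\infty$ and satisfies $\sigma^ja<a$ for all $j\ge1$ equals $a(\theta)$ for some $\theta>1$, and then $t_j(\theta)<1$ for all $j\ge1$.
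\end{enumerate}

In (B2), $w$ is admissible when $z_\theta(w)>0$ and full when $z_\theta(w)=1$. The recursion shows that $z_\theta(w)$ is non-decreasing in $\theta$, and that $z_\theta(uw)=z_\theta(w)$ if $u$ is full. It also shows that at most one admissible one-letter extension of a given word is not full.

Let
$$
\cW_\theta=\{a_1\dots a_{i-1}d\colon i\ge1,\ 0\le d<a_i\},\qquad a=a(\theta),
$$
and let $\cW_\theta^*$ be the set of finite concatenations of these words. The words of $\cW_\theta$ are full, the word $0$ is one of them, and their cylinders are consecutive intervals that fill $[0,1)$. By (B1), an admissible word is an element of $\cW^*_\theta$ followed by a prefix of $a(\theta)$.

Write $w^\flat$ for the word obtained from $w$ by lowering its last nonzero digit by one, with $(0^l)^\flat=0^l$. The previous description shows that
\begin{equation}\label{eq:flat}
w\in\cL^l_\theta\ \Longrightarrow\ w^\flat\in\cW_\theta^*,
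\end{equation}
and the map $w\mapsto w^\flat$ is at most $(l+1)$-to-one. This substitute for specification was used by Pfister and Sullivan \cite{PS}.

For a pair $\beta<\theta$ in $\Theta$ we always write $\delta=\theta-\beta$, and we let $k=k(\beta,\theta)$ be the least integer $k\ge2$ with $\theta^{-k}\le\delta$. Thus $\theta^{-k}\le\delta\le C\theta^{-k}$.

\begin{lemma}\label{lem:pair}
Let $\beta<\theta$ in $\Theta$.
\begin{enumerate}
\item[(a)] If a word of length $l$ is $\theta$-full and not $\beta$-admissible, then $\theta^{-l}\le l\delta$. In particular $l\ge k-C\log k$.
\item[(b)] There is a set $\cN$ of $\theta$-full words, none of them $\beta$-admissible, such that the $\theta$-cylinders of $\cW_\beta\cup\cN$ partition $[0,1)$ up to a null set. It contains at most $Cl$ words of each length $l$, it contains a word of length at most $k+C\log k$, and
$$
\sum_{w\in\cN,\ |w|>l}\theta^{-|w|}\le(l+1)\theta^{-l}.
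$$
\item[(c)] For $l\le3k$ there is a map $\iota\colon\cL^l_\theta\to\cL^l_\beta\cap\cW_\beta^*$ with $\sum_i|w_i-\iota(w)_i|\le C$ for all $w$. It is at most $(2l)^C$-to-one.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Since $z_\theta\ge z_\beta$, the $\theta$-cylinders of the words of $\cL^l_\beta$ have total length at least $(\beta/\theta)^l\ge1-l\delta$.

(b) The words of $\cW_\beta$ are $\theta$-full, and their $\theta$-cylinders fill $[0,x_*)$, where $x_*=\sum_i a_i(\beta)\theta^{-i}$. The interval $J=[x_*,1)$ has length
$$
\sum_i a_i(\beta)(\beta^{-i}-\theta^{-i})\ge\beta^{-1}-\theta^{-1}\ge c\delta .
$$
Let $\cN$ consist of the $\theta$-full words whose cylinder lies in $J$ and which have no proper prefix with these two properties. A $\beta$-admissible word either begins with a word of $\cW_\beta$ or is a prefix of $a(\beta)$. In both cases its $\theta$-cylinder starts to the left of $x_*$, so it is not in $\cN$.

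Call a word \emph{undecided} if its $\theta$-cylinder meets $J$ and none of its prefixes, itself included, is in $\cN$. Prefixes of undecided words are undecided. An undecided word either is not full or has $x_*$ in the interior of its cylinder. So the number of undecided words grows by at most one from each length to the next, and there are at most $l+1$ of length $l$. It follows that the part of $J$ not covered by the words of $\cN$ of length at most $l$ has measure at most $(l+1)\theta^{-l}$. This gives the partition and the tail bound. It also gives a word of length at most $k+C\log k$, because $|J|\ge c\delta$. Each word of $\cN$ extends an undecided word by one letter, which gives the count.

(c) If $k$ is bounded by a constant, take $\iota(w)=0^l$. Otherwise (a) shows that all $\theta$-full words of length at most $k/2$ are $\beta$-admissible. Cut $w$ into a bounded number of pieces of length at most $k/2$, and apply $\flat$ twice to each piece. By \eqref{eq:flat}, the first application makes the piece $\theta$-full, hence $\beta$-admissible, and the second puts it in $\cW_\beta^*$.
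\end{proof}

\subsection{Non-additive thermodynamic formalism}

\subsubsection{A comparison lemma}

For a finite family $\Delta=(\Delta_v)_{v\in V}$ of vectors of $\R^N$, and a standard Gaussian vector $\xi$, put
$$
Z_\Delta(\xi)=\sum_{v\in V}e^{\langle\xi,\Delta_v\rangle-|\Delta_v|^2/2},\qquad \cR(\Delta)=\E\,\frac1{Z_\Delta(\xi)} .
$$
Substituting $y=S_\theta(w)+\tau\xi$ in \eqref{eq:R} gives
\begin{equation}\label{eq:Delta}
R_\theta(w)=\cR(\Delta),\qquad \Delta_v=\tau^{-1}\big(S_\theta(v)-S_\theta(w)\big),\quad v\in\cL^l_\theta .
\end{equation}

\begin{lemma}\label{lem:comp}
Let $I$ be a set of $p\ge1$ coordinates and let $\xi^*=\max_{j\in I}|\xi_j|$. Assume that $\|\Delta_v\|_\infty\le A$ for all $v$. Then
\begin{equation}\label{eq:tilt}
\E\,\frac{e^{A\xi^*}}{Z_\Delta}\le C_A\,p\,\cR(\Delta),
\qquad
\E\,\frac{e^{-A\xi^*}}{Z_\Delta}\ge\frac{\cR(\Delta)}{C_A\,p},
\end{equation}
where $C_A$ depends only on $A$.

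Let $(\Delta'_v)_{v\in V'}$ be a second family with the same bound. Let $\iota\colon V\to V'$ be at most $m$-to-one, and assume that each $\Delta_v-\Delta'_{\iota(v)}$ is supported in $I$ and has $\ell^1$ norm at most $A$. Then $\cR(\Delta')\le C_A\,mp\,\cR(\Delta)$.
\end{lemma}

\begin{proof}
Let $e_j$ be a coordinate vector. Translating the Gaussian measure,
$$
\E\,\frac{e^{\pm A\xi_j}}{Z_\Delta(\xi)}=e^{A^2/2}\,\E\,\frac1{Z_\Delta(\xi\pm Ae_j)}\le e^{3A^2/2}\,\cR(\Delta).
$$
Summing over $j\in I$ and both signs gives the first inequality in \eqref{eq:tilt}. The second follows from it by the Cauchy--Schwarz inequality. For the last assertion, a term by term comparison gives $Z_\Delta\le m\,e^{A\xi^*+A^2}Z_{\Delta'}$, and we apply \eqref{eq:tilt}.
\end{proof}

\subsubsection{Asymptotic additivity}

\begin{lemma}\label{lem:add}
The following estimates hold, with constants that are uniform for $\tau$ bounded away from $0$.
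\begin{enumerate}
\item[(a)] If $uu'$ is $\theta$-admissible and $|u|=l\ge1$, then
$$
|\varphi_\theta(uu')-\varphi_\theta(u)-\varphi_\theta(u')|\le C\log2l .
$$
\item[(b)] If $w,w'\in\cL^l_\theta$ and $\sum_i|w_i-w_i'|\le A$, then $|\varphi_\theta(w)-\varphi_\theta(w')|\le C\log2l$, where $C$ depends also on $A$.
\item[(c)] If $\beta<\theta$, $l\le3k$ and $w\in\cL^l_\beta$, then $|\varphi_\theta(w)-\varphi_\beta(w)|\le C\log2l$.
\end{enumerate}
\end{lemma}

\begin{proof}
Each part follows by applying Lemma~\ref{lem:comp} in both directions. We use that changing one digit of $v$ by one changes $S_\theta(v)$ by at most $1/(\theta-1)$ in $\ell^1$, and only in coordinates that precede this digit.

(a) Let $l'=|u'|$. By independence, $R_\theta(u)R_\theta(u')$ is the value of $\cR$ on the family indexed by $\cL_\theta^l\times\cL_\theta^{l'}$ obtained by juxtaposing the vectors \eqref{eq:Delta} for $u$ and for $u'$. Compare it with the family for $uu'$ through the maps $vv'\mapsto(v,v')$ and $(v,v')\mapsto v^\flat v'$. They are at most $(l+1)$-to-one. Corresponding vectors differ only in the first $l$ coordinates, and by $O(1/\tau)$ in $\ell^1$.

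(b) Use the identity map of $\cL^l_\theta$.

(c) Use the inclusion $\cL^l_\beta\subset\cL^l_\theta$ and the map of Lemma~\ref{lem:pair}(c), together with the bound $\|S_\theta(v)-S_\beta(v)\|_1\le Cl\delta\le C$.
\end{proof}

The two inequalities of the next lemma are responsible for $\alpha<1$ and $\alpha>\frac12$.

\begin{lemma}\label{lem:bounds}
For all $\theta\in\Theta$, $l\ge1$ and $w\in\cL^l_\theta$,
$$
cl-C\le\varphi_\theta(w)\le(\log\theta-c)\,l+C .
$$
\end{lemma}

\begin{proof}
Let $\Delta$ be as in \eqref{eq:Delta} and let $\rho$ be the Hamming distance. We have $v_i=\theta S_\theta(v)_{i-1}-S_\theta(v)_i$, with $S_\theta(v)_l=0$, and $|\Delta_v|^2\le\|\Delta_v\|_\infty\|\Delta_v\|_1$. Hence, for some constant $C_1$,
\begin{equation}\label{eq:Ham}
\frac{\rho(v,w)}{(1+\theta)^2\tau^2}\le|\Delta_v|^2\le C_1\,\rho(v,w).
\end{equation}

\emph{Lower bound.} We may assume that $l$ is large. For a probability vector $(p_v)$ on $\cL^l_\theta$ with entropy $h(p)$, Jensen's inequality gives
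\begin{equation}\label{eq:Gibbs}
\log Z_\Delta(\xi)\ge h(p)-C_1\sum_vp_v\,\rho(v,w)+\Big\langle\xi,\sum_vp_v\Delta_v\Big\rangle .
\end{equation}
Choose $\eta>0$ so small that $\kappa:=h(\eta,1-\eta)-C_1\eta>0$. Choose $m$ with $\sum_{i\ge0}\beta_-^{-1-im}<1$, and put $\varepsilon=\kappa/(4C_1m)$.

If $w$ has at least $\varepsilon l$ nonzero digits, let $p$ be the law of the word obtained by lowering each of them by one, independently and with probability $\eta$. Otherwise let $p$ be the law of the word that has the digit $1$ at each multiple of $m$, independently and with probability $\eta$, and zeros elsewhere. These words are admissible by (B1). The mean of the right-hand side of \eqref{eq:Gibbs} is at least $\kappa\varepsilon l$ in the first case and at least $\kappa\lfloor l/m\rfloor-C_1\varepsilon l$ in the second. So this right-hand side is a Gaussian variable with mean at least $2cl$ and variance at most $l/\tau^2$. Since $Z_\Delta\ge1$,
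$$
R_\theta(w)\le e^{-cl}+\mathbb P(\log Z_\Delta<cl)\le e^{-cl}+e^{-c^2\tau^2l/2}.
$$

\emph{Upper bound.} Let $0<\lambda\le1$ and $g(y)=\exp(-\lambda|y-S_\theta(w)|^2/2\tau^2)$. By the Cauchy--Schwarz inequality,
$$
R_\theta(w)\ge\frac{(\int gq_w)^2}{\sum_v\int g^2q_v}
=\frac{(1+\lambda)^{-l}(1+2\lambda)^{l/2}}{\sum_ve^{-\lambda|\Delta_v|^2/(1+2\lambda)}}
\ge\frac{e^{-\lambda^2l/2}}{\sum_ve^{-\lambda|\Delta_v|^2/3}} .
$$
Choose $\varepsilon'>0$ so that a Hamming ball of radius $\varepsilon'l$ contains at most $C\beta_-^{l/2}$ words. By \eqref{eq:Ham} and (B1), the last denominator is at most $C\theta^{l/2}+C\theta^le^{-c\lambda l}$, with $c$ independent of $\lambda$. A small fixed $\lambda$ gives the result.
\end{proof}

Write $\varphi_{\theta,l}(d)=\varphi_\theta(d_1\dots d_l)$ for $d\in\Omega_\theta$. Cut off an initial piece of length $r<m$, and then successive pieces of length $m$. Applying Lemma~\ref{lem:add}(a) and averaging over $r$, we get
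$$
\Big\|\varphi_{\theta,l}-\frac1m\sum_{j=0}^{l-1}\varphi_{\theta,m}\circ\sigma^j\Big\|_\infty\le C\,l\,\frac{\log2m}m+O(m).
$$
Thus the sequence is asymptotically additive in the sense of \cite{FH}. The limit in \eqref{eq:alpha} exists, and
\begin{equation}\label{eq:rate}
\Big|\gamma(\theta,\nu)-\frac1m\int\varphi_{\theta,m}\,d\nu\Big|\le C\,\frac{\log2m}m,
\end{equation}
with $C$ uniform for $\tau$ bounded away from $0$. Moreover $\varphi_{\theta,l}(d)/l\to\gamma(\theta,\nu)$ whenever the empirical measures of $d$ converge to $\nu$. If $w^\infty\in\Omega_\theta$ and $\nu_w$ is the corresponding periodic measure, Lemma~\ref{lem:add}(a) also gives
\begin{equation}\label{eq:per}
\varphi_\theta(w)=|w|\,\gamma(\theta,\nu_w)+O(\log2|w|).
\end{equation}

\begin{corollary}\label{cor:D}
We have $\frac12+c\le\alpha(\theta,\nu)\le1-c$ for all $\theta\in\Theta$ and $\nu\in\cM(\Omega_\theta)$. For all $\beta<\theta$ in $\Theta$,
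\begin{equation}\label{eq:Dlow}
D(\beta,\theta)\ge c\,k^{-C}\delta^{1/\alpha_*}\qquad\text{and hence}\qquad D(\beta,\theta)\ge c\,\delta^{2-c}.
\end{equation}
A word attaining the maximum in \eqref{eq:D} has length between $k-C\log k$ and $Ck$.
\end{corollary}

\begin{proof}
The first claim follows from Lemma~\ref{lem:bounds}. Take $w\in\cN$ of length $l\le k+C\log k$. It is full, so $w^\infty\in\Omega_\theta$. By \eqref{eq:per},
$$
\theta^{-l}R_\theta(w)\ge(2l)^{-C}\theta^{-l/\alpha(\theta,\nu_w)}\ge(2l)^{-C}\theta^{-l/\alpha_*},
$$
which proves \eqref{eq:Dlow}. As $R_\theta\le1$, the maximum in \eqref{eq:D} is attained, and a maximizing word satisfies $\theta^{-|w|}\ge c\delta^2$. The lower bound on its length is Lemma~\ref{lem:pair}(a).
\end{proof}

\subsubsection{Dependence on the noise}

\begin{proof}[Proof of Proposition~\ref{prop:noise}]
Each $\varphi_\beta(w)$ is continuous in $\tau$, so continuity follows from \eqref{eq:rate}. By Jensen's inequality and \eqref{eq:Ham},
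$$
R_\beta(w)^{-1/2}\le\E\,Z_\Delta^{1/2}\le\sum_ve^{-|\Delta_v|^2/8}\le\big(1+\beta e^{-1/(8(1+\beta)^2\tau^2)}\big)^{|w|}.
$$
Since $1-\alpha\le\gamma/\log\beta$, this gives the first estimate.

For the second we use the exponential inequality for mixing piecewise expanding interval maps \cite{CMS}, in the following special case: there is $C$ such that for all $l$ and $v\in\R^l$,
\begin{equation}\label{eq:CMS}
\int\exp\Big(\sum_{j<l}v_j\,(T_\beta^{\,j}x-\bar x_\beta)\Big)\,d\mu_\beta(x)\le e^{C|v|^2}.
\end{equation}
In the rest of the proof $\tau\to\infty$, and the constants do not depend on $\tau$. Let $l=\lceil\tau^3\rceil$ and $w\in\cL^l_\beta$, and put
$$
U(x)=\tau^{-1}(T_\beta^{\,j}x-\bar x_\beta)_{j<l},\qquad u=\tau^{-1}(S_\beta(w)_j-\bar x_\beta)_{j<l}.
$$
Both vectors have norm at most $\sqrt l/\tau$. Define
$$
\tilde Z(\xi)=\beta^l\int e^{\langle\xi,U-u\rangle-|U-u|^2/2}\,d\mu_\beta,
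\qquad
W(\xi)=\int e^{\langle\xi+2u,U\rangle-|U|^2/2}\,d\mu_\beta .
$$
The cylinder of a word of length $l$ has $\mu_\beta$-measure at most $C\beta^{-l}$, and at least $c\beta^{-l}$ if the word is full. By (B2) and \eqref{eq:flat}, the ratio of $\tilde Z$ and $Z_\Delta$, in either order, is at most $Cl\,e^{C\|\xi\|_\infty}$. Using \eqref{eq:tilt} and then translating $\xi$ by $u$, we obtain
\begin{equation}\label{eq:W}
R_\beta(w)=l^{O(1)}\,\E[1/\tilde Z]=l^{O(1)}\,\beta^{-l}e^{|u|^2}\,\E[1/W].
\end{equation}

We claim that $c\le\E[1/W]\le C$. By \eqref{eq:CMS} and Jensen's inequality,
$$
1\le\int e^{\langle v,U\rangle}\,d\mu_\beta\le1+o(1)\qquad\text{uniformly for }|v|\le4\sqrt l/\tau .
$$
Let $U'$ be an independent copy of $U$ and let $F=\exp(2\langle u,U+U'\rangle+\langle U,U'\rangle)$. Then
$$
\E\,W=\int e^{2\langle u,U\rangle}d\mu_\beta,\qquad
\E\,W^2=\iint F,\qquad
\E|\nabla W|^2=\iint\langle U,U'\rangle F\le\iint e^{\langle U,U'\rangle}F .
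$$
All three are at most $1+o(1)$, and $\E\,W\ge1$. Jensen's inequality gives $\E[1/W]\ge c$. For the upper bound we follow Talagrand's argument for lower tails of partition functions \cite{Ta}. The set $A=\{W\ge\frac12,\ |\nabla W|\le2\}$ has Gaussian measure at least $\frac12$ for large $\tau$. Since $\log W$ is convex, $1/W(\xi)\le2e^{4\operatorname{dist}(\xi,A)}$. The claim follows from the Gaussian concentration inequality $\mathbb P(\operatorname{dist}(\xi,A)>r)\le e^{-r^2/2}$.

Now \eqref{eq:W} yields, uniformly in $d\in\Omega_\beta$,
$$
\varphi_{\beta,l}(d)=l\log\beta-\tau^{-2}\sum_{j<l}\big(\pi_\beta(\sigma^jd)-\bar x_\beta\big)^2+O(\log l).
$$
By \eqref{eq:rate},
$$
\gamma(\beta,\nu)=\log\beta-\tau^{-2}\int(\pi_\beta-\bar x_\beta)^2\,d\nu+O(\tau^{-3}\log\tau),
$$
and the expansion of $\alpha$ follows.
\end{proof}

\section{Proof of the main results}\label{sec:proofs}

We begin with Theorem~\ref{thm:C}, from which the other two are deduced.

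\subsection{Proof of Theorem~\ref{thm:C}}\label{sec:C}

Fix $\beta<\theta$, write $D=D(\beta,\theta)$, and let $n$ be large. Put
$$
b=\lceil(\log n)^2\rceil,\qquad G=b^2,\qquad M=2G .
$$
A quantity is \emph{negligible} if it is $O(e^{-cb})$, uniformly in $\beta$ and $\theta$.

We first record a crude bound. Draw $(w,z)$ as in (B2), for the base $\beta$ and the length $n$, but compute the orbit with the formula for $\theta$, and add the noise. Call the resulting law $\tilde P$. The mean of each coordinate has moved by $O(\delta)$, so $H(\tilde P,P^n_\beta)\le C\sqrt n\,\delta$. Since $z_\beta\le z_\theta$, we also have $P^n_\theta\ge(\beta/\theta)^n\tilde P$. Therefore
\begin{equation}\label{eq:Lip}
\TV(P^n_\beta,P^n_\theta)\le Cn\delta .
\end{equation}

\subsubsection*{Step 1: a construction from independent words}

Let $p_\beta(w)=\beta^{-|w|}$ on $\cW_\beta$, and let $p_\theta(w)=\theta^{-|w|}$ on $\cW_\beta\cup\cN$. In each case the words are full and their cylinders partition $[0,1)$ up to a null set. Hence, for $\vartheta\in\{\beta,\theta\}$, the digits in base $\vartheta$ of a uniform point form a concatenation of independent words with law $p_\vartheta$. Under both laws the length equals $1$ with probability at least $1/\beta_+$, and exceeds $j$ with probability at most $(j+2)\beta_-^{-j}$. Let $\bar p_\beta$ and $\bar p_\theta$ be these laws conditioned on the length being at most $b$.

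Take independent words $B_0,B_1,\dots$, each with law $\bar p_\beta$ or $\bar p_\theta$. A \emph{path} that visits the time $t$ writes $B_t$ in the positions $t+1,\dots,t+|B_t|$, and next visits $t+|B_t|$. Let $d_1d_2\dots$ be the sequence written by the path started at time $0$, and set
\begin{equation}\label{eq:model}
y_j=\sum_{i=1}^bd_{j+i}\,\vartheta^{-i}+\tau\xi_j .
\end{equation}
If all the words have law $\bar p_\vartheta$, the law of $(y_0,\dots,y_{n-1})$ is at negligible distance from $P^n_\vartheta$. Indeed, the conditioning and the truncation of the sum both have a negligible effect.

As in the regenerative construction of \cite{CFF}, call $r\ge b$ a \emph{cut} if $|B_{r-j}|\le j$ for $1\le j\le b$. Every path started at or before a cut visits it. By the bounds on the lengths, each $r\ge b$ is a cut with probability at least $c$, and these events are independent for times spaced $b$ apart. So a given interval of $G$ consecutive times contains a cut, except with negligible probability.

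\subsubsection*{Step 2: proof of (a)}

By \eqref{eq:Lip} we may assume that $\delta\ge n^{-3}$. Then $k\le C\log n$ and $3k\le b$.

We pass from $\beta$ to $\theta$ one residue class of times after another. For $0\le i\le M$, let $\mathbf P_i$ be the law of $(y_0,\dots,y_{n-1})$ in \eqref{eq:model}, with $\vartheta=\theta$, when $B_t$ has law $\bar p_\theta$ if $(t\bmod M)<i$ and law $\bar p_\beta$ otherwise. Up to negligible errors, $\mathbf P_M=P^n_\theta$ and $\TV(\mathbf P_0,P^n_\beta)\le C\sqrt n\,\delta$. Since $\delta^2\le CD$ by \eqref{eq:Dlow}, it suffices to prove that
\begin{equation}\label{eq:hybrid}
\TV(\mathbf P_i,\mathbf P_{i+1})\le b^C\sqrt{nD}+O(e^{-cb}).
\end{equation}

The words $B_t$ with $t\ge n+b$ do not affect the first $n$ observations. We may thus assume that the two hypotheses differ only in the laws of the $B_t$ with
$$
t\in\mathcal T=\{0\le t<n+b\colon t\equiv i \bmod M\}.
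$$
The distance can only increase if we reveal all the $y_j$, $j\ge0$, together with all the words $B_s$ for $s$ outside the windows $[t,t+3k)$, $t\in\mathcal T$. The revealed words have the same law under both hypotheses, and we condition on them.

Except with negligible probability, for each $t\in\mathcal T$ there is a cut $r_t\in[t+3b,t+M-2b]$. This event involves only revealed words, and we assume that it occurs. The hidden words of the window at $t$ then affect only the digits in positions $(t,r_t]$, hence only the $y_j$ with $t-b<j<r_t$. These ranges are disjoint. So under each hypothesis the conditional law of $y$ is a product, with one factor for each $t\in\mathcal T$ and a remaining factor common to both hypotheses. By subadditivity of $H^2$, \eqref{eq:hybrid} will follow if the two laws of each factor satisfy
\begin{equation}\label{eq:factor}
H^2\le b^CD .
\end{equation}

Fix $t\in\mathcal T$. The revealed words determine whether the path visits $t$. If it does not, the two laws coincide, so suppose that it does. Let $g$ and $f$ be the densities of the factor when $B_t$ has law $\bar p_\beta$ and $\bar p_\theta$ respectively. Split $f$ according to the value of $B_t$:
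$$
f=f_{\mathrm{old}}+\sum_{w\in\cN,\ |w|\le3k}f_w+f_{\mathrm{long}} .
$$
Here $f_{\mathrm{old}}$ comes from the words of $\cW_\beta$, and $f_{\mathrm{long}}$ from the words of $\cN$ longer than $3k$. As Markov kernels contract $H$,
$$
H^2(f_{\mathrm{old}},g)\le\sum_{w\in\cW_\beta}\big(\bar p_\theta(w)^{1/2}-\bar p_\beta(w)^{1/2}\big)^2
\le C\sum_{l\ge1}\beta^{-l}l^2\delta^2+O(e^{-cb})\le C\delta^2 .
$$
By Lemma~\ref{lem:pair}(b), $\int f_{\mathrm{long}}\le Ck\theta^{-3k}\le C\delta^2$, and the sum over $w$ has at most $Ck^2$ terms. Using $(\sqrt{s+s'}-\sqrt s)^2\le s'^2/(s+s')$ and the Cauchy--Schwarz inequality, we obtain
\begin{equation}\label{eq:split}
H^2(f,g)\le C\delta^2+Ck^2\sum_{w\in\cN,\ |w|\le3k}\int\frac{f_w^2}{f_w+f_{\mathrm{old}}} .
\end{equation}

Fix one of these words $w$, of length $l$. The integrand is jointly convex in $(f_w,f_{\mathrm{old}})$, so it is enough to bound the integral after conditioning also on all the $B_s$ with $s\ge t+l$. For a word $v$ of length $l$, let $\hat q_v$ be the Gaussian density of the factor when the path writes $v$ in the positions $(t,t+l]$ and then visits $t+l$. We have $\theta^{-l}\hat q_w\le f_w\le2\theta^{-l}\hat q_w$. Both $\bar p_\beta$ and $\bar p_\theta$ give weight at least $\theta^{-|u|}$ to each $u\in\cW_\beta$ of length at most $b$. Consequently
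$$
f_{\mathrm{old}}\ge\theta^{-l}\sum_{v\in\cW^*_\beta,\ |v|=l}\hat q_v .
$$
It follows that the integral in \eqref{eq:split} is at most $4\theta^{-l}\cR(\Delta')$. Here $\Delta'$ is indexed by $w$ and by the words of length $l$ in $\cW_\beta^*$, and $\tau\Delta'_v$ is the difference of the means of $\hat q_v$ and $\hat q_w$.

This difference equals $S_\theta(v)-S_\theta(w)$ on the coordinates $[t,t+l)$. It has bounded $\ell^1$ norm on the at most $b$ preceding coordinates, and it vanishes elsewhere. Pad the family \eqref{eq:Delta} with zeros and apply Lemma~\ref{lem:comp} with the map of Lemma~\ref{lem:pair}(c). We get $\cR(\Delta')\le b^CR_\theta(w)$. Since $w$ is $\theta$-full and not $\beta$-admissible, $\theta^{-l}R_\theta(w)\le D$. Hence \eqref{eq:split} implies \eqref{eq:factor}, and (a) is proved.

\subsubsection*{Step 3: proof of (b)}

Let $N=\lfloor n/M\rfloor$ and consider the vectors
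$$
Y^{(i)}=(y_{iM+G+j})_{0\le j<b},\qquad 0\le i<N .
$$
For $\vartheta\in\{\beta,\theta\}$ let $Q_\vartheta$ be the law of $Y^{(0)}$ under $P^n_\vartheta$. The joint law of these vectors is at negligible distance from $Q_\vartheta^{\otimes N}$. To see this, use \eqref{eq:model} and compute $Y^{(i)}$ from the path started at time $iM$. This gives the same vector whenever $[iM,iM+G]$ contains a cut. The new vectors are independent and identically distributed, because the $i$th one involves only words with times in $[iM,(i+1)M)$. By \eqref{eq:prod}, it remains to prove that
\begin{equation}\label{eq:goal}
N\,H^2(Q_\beta,Q_\theta)\ge cb .
\end{equation}

\emph{Case 1: $\delta\ge n^{-1/10}$.} Consider the statistic $\cos2\pi(y_{G+1}-\beta y_G)$. Its mean under $\beta$ is $e^{-2\pi^2\tau^2(1+\beta^2)}$. Its mean under $\theta$ is the same number multiplied by $\E\cos(2\pi\delta X)$, where $X=T_\theta^Gx$. By (B1) and (B2) the density of $X$ is at most $C$, so $1-\E\cos(2\pi\delta X)\ge c\delta^2$. Thus $H^2(Q_\beta,Q_\theta)\ge c\delta^4\ge cn^{-2/5}$, which gives \eqref{eq:goal}.

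\emph{Case 2: $\delta<n^{-1/10}$.} Let $w$ attain the maximum in \eqref{eq:D} and let $l=|w|$. As $\theta^{-l}\ge D\ge1/n$, we have $l\le b$. We keep only the first $l$ coordinates of $Y^{(0)}$, and denote their densities under $\beta$ and $\theta$ by $g$ and $f$. Apply (B2) with the length $G+l$. Let $\tilde f$ be the density obtained by drawing the pair in (B2) for $\beta$ and computing the orbit with $\theta$. Then $H(g,\tilde f)\le C\sqrt l\,\delta$.

Every pair that is possible for $\beta$ is possible for $\theta$, and this rules out cancellation. In addition, the words $uw$, where $u$ is $\theta$-full of length $G$, are $\theta$-full and impossible for $\beta$. By (B1) and \eqref{eq:flat} there are at least $\theta^G/(G+1)$ of them. Put $\mathbf e=(\theta^{j-l})_{0\le j<l}$ and $1-\eta=(\beta/\theta)^{G+l}$. We obtain
$$
f\ge(1-\eta)\tilde f+f_1,\qquad\text{where}\quad f_1(y)=\frac{\theta^{-l}}{G+1}\int_0^1q_w(y-z\mathbf e)\,dz .
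$$
Therefore $\big(\sqrt f-((1-\eta)\tilde f)^{1/2}\big)^2\ge f_1^2/4f$. Since $\eta\le2G\delta$, the triangle inequality gives
\begin{equation}\label{eq:Hlow}
H(f,g)\ge\frac12\Big(\int\frac{f_1^2}f\Big)^{1/2}-CG\delta .
\end{equation}

By (B1),
$$
f(y)\le C\theta^{-l}\sum_{v\in\cL^l_\theta}\int_0^1q_v(y-z\mathbf e)\,dz .
$$
Write $y=S_\theta(w)+\tau\xi$. As $\|\mathbf e\|_1\le C$, we have $|\log q_v(y-z\mathbf e)-\log q_v(y)|\le C(1+\|\xi\|_\infty)$ for all $v$ and $z$. With $\Delta$ as in \eqref{eq:Delta}, it follows from \eqref{eq:tilt} that
$$
\int\frac{f_1^2}f\ge\frac{c\,\theta^{-l}}{G^2}\,\E\,\frac{e^{-C\|\xi\|_\infty}}{Z_\Delta}
\ge\frac{c\,\theta^{-l}R_\theta(w)}{G^2\,l}\ge\frac{cD}{b^5}.
$$
By \eqref{eq:Dlow}, $\sqrt D\ge c\,\delta\,n^{c}$ in the present case, so the first term in \eqref{eq:Hlow} dominates the second. Hence $N\,H^2(Q_\beta,Q_\theta)\ge c\,nD/b^7$. This gives \eqref{eq:goal} when $nD\ge(\log n)^{K}$ with $K\ge16$, and completes the proof of Theorem~\ref{thm:C}. \hfill$\square$

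\subsection{Proof of Theorem~\ref{thm:A}}

The inequalities $\frac12<\alpha<1$ are contained in Corollary~\ref{cor:D}. We need three lemmas.

\begin{lemma}
Lebesgue almost every $\beta\in\Theta$ is regular with statistics $\mu_\beta$.
\end{lemma}

\begin{proof}
Schmeling \cite{Sc} proved that for almost every $\beta>1$ the empirical measures of $a(\beta)$ converge to $\mu_\beta$. The equality $t_j(\beta)=1$, with $j\ge1$, holds only for countably many $\beta$.

Fix $\eta>0$ and an interval $[\beta_1,\beta_2]\subset\Theta$ with $\beta_2/\beta_1<e^\eta$. If $\beta<\beta'$ lie in it and have the same digits $a_1,\dots,a_j$, then $t_j(\beta')-t_j(\beta)\ge\beta_1^{j-1}(\beta'-\beta)$ by induction. At most $\#\cL^j_{\beta_2}\le C\beta_2^j$ words $a_1\dots a_j$ occur. So the parameters in $[\beta_1,\beta_2]$ with $\min\{t_j,1-t_j\}<e^{-\eta j}$ form a set of measure at most $C(\beta_2/\beta_1)^je^{-\eta j}$. The Borel--Cantelli lemma finishes the proof.
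\end{proof}

\begin{lemma}\label{lem:exp}
If $\beta$ is regular with statistics $\nu$, then
$$
\lim_{\theta\to\beta}\frac{\log D(\beta,\theta)}{\log|\theta-\beta|}=\frac1{\alpha(\beta,\nu)} .
$$
\end{lemma}

\begin{proof}
Let $\theta_1<\theta_2$ be the numbers $\beta,\theta$ in increasing order. Put $\delta=\theta_2-\theta_1$, $k=k(\theta_1,\theta_2)$ and $\gamma=\gamma(\beta,\nu)$. Fix $0<\eta<1$ and let $k'=\lfloor(1-\eta)k\rfloor$.

For small $\delta$, the sequences $a(\beta)$ and $a(\theta)$ have a common prefix $p$ of length $k'$. Indeed, if they agree before the index $j\le k'$, then
$$
|\theta t_{j-1}(\theta)-\beta t_{j-1}(\beta)|\le\delta\sum_{i<j}\theta^i\le C\beta_-^{-\eta k}.
$$
The distance from $\beta t_{j-1}(\beta)$ to the integers is $\min\{t_j(\beta),1-t_j(\beta)\}\ge e^{-o(k)}$, so the $j$th digits agree as well. By Lemma~\ref{lem:add}(c) and the convergence of the empirical measures of $a(\beta)$,
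$$
\varphi_{\theta_2}(p)=(1-\eta)\gamma k+o(k).
$$

Let $w$ be $\theta_2$-admissible and not $\theta_1$-admissible. By (B1), some suffix of $w$ exceeds the corresponding prefix of $a(\theta_1)$ without exceeding that of $a(\theta_2)$. This suffix begins with $p$. If $|w|\le Ck$, Lemmas~\ref{lem:add}(a) and~\ref{lem:bounds} then give
$$
\varphi_{\theta_2}(p)-C\log k\le\varphi_{\theta_2}(w)\le\varphi_{\theta_2}(p)+C(|w|-k')+C\log k .
$$
Apply the left inequality to a maximizing word in \eqref{eq:D}, whose length is controlled by Corollary~\ref{cor:D}. Apply the right one to the short word of Lemma~\ref{lem:pair}(b). The result is
$$
-\log D(\beta,\theta)=k\,\big(\log\beta+\gamma+O(\eta)+o(1)\big).
$$
Since $k\sim\log(1/\delta)/\log\beta$ and $\eta$ is arbitrary, the lemma follows.
\end{proof}

The passage from tests to the posterior follows the usual scheme, as in \cite{GV}. Let $f_\theta$ be the density of $P^n_\theta$. For an interval $I\subset\Theta$, the $\Pi_0$-average of the $f_\theta$ over $I$ is within distance $\sup_{\theta\in I}\TV(P^n_\beta,P^n_\theta)$ of $f_\beta$. Therefore
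\begin{equation}\label{eq:evid}
P^n_\beta\Big(\int_If_\theta\,d\Pi_0<\tfrac12\,\Pi_0(I)\,f_\beta\Big)\le2\sup_{\theta\in I}\TV(P^n_\beta,P^n_\theta).
\end{equation}

\begin{lemma}\label{lem:post}
Let $\beta\in\Theta$ and $n\ge n_0$. Let $A\subset\Theta\setminus\{\beta\}$ be a Borel set on which $nD(\beta,\cdot)\ge(\log n)^K$. Then $\E_\beta\,\Pi_n(A\mid y)\le Cn^{-2}$.
\end{lemma}

\begin{proof}
Choose at most $Cn^{10}$ points $\theta_i\in A$ that are $n^{-10}$-dense in $A$. Theorem~\ref{thm:C}(b) provides events $E_i$ with $P^n_\beta(E_i)+P^n_{\theta_i}(E_i^c)\le n^{-20}$. Their union $E$ satisfies $P^n_\beta(E)\le Cn^{-10}$. By \eqref{eq:Lip}, $P^n_\theta(E^c)\le Cn^{-9}$ for all $\theta\in A$.

Let $I$ be the $n^{-3}$-neighborhood of $\beta$ in $\Theta$. Then $\Pi_0(I)\ge cn^{-3}$, and the right-hand side of \eqref{eq:evid} is at most $Cn^{-2}$. Hence
$$
\E_\beta\,\Pi_n(A\mid y)\le P^n_\beta(E)+Cn^{-2}+\frac2{\Pi_0(I)}\int_AP^n_\theta(E^c)\,d\Pi_0(\theta)\le Cn^{-2}.\qedhere
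$$
\end{proof}

We now prove the theorem, assuming as we may that $\varepsilon$ is small. By Lemma~\ref{lem:exp} and \eqref{eq:Dlow}, for each $\eta>0$ there is $c_\eta>0$ such that $D(\beta,\theta)\ge c_\eta|\theta-\beta|^{1/\alpha+\eta}$ for all $\theta\ne\beta$ in $\Theta$. Taking $\eta$ small, we see that $nD(\beta,\theta)$ exceeds a positive power of $n$ when $|\theta-\beta|\ge n^{-\alpha+\varepsilon}$ and $n$ is large. By Lemma~\ref{lem:post}, the expected posterior mass of these parameters tends to zero.

Next let $I\subset I'$ be the closed neighborhoods of $\beta$ in $\Theta$ with radii $n^{-\alpha-\varepsilon}$ and $n^{-\alpha-\varepsilon/2}$. By Lemma~\ref{lem:exp} and Theorem~\ref{thm:C}(a),
$$
s_n:=\sup_{\theta\in I'}\TV(P^n_\beta,P^n_\theta)\longrightarrow0 .
$$
Applying \eqref{eq:evid} to $I'$, we obtain
$$
\E_\beta\,\Pi_n(I\mid y)\le2s_n+2\,\Pi_0(I)/\Pi_0(I')\longrightarrow0 .
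$$
This proves the assertion on the posterior. Finally, for any estimator, Fubini's theorem gives
$$
\frac1{|I'|}\int_{I'}P^n_\theta\big(|\hat\theta_n-\theta|\le n^{-\alpha-\varepsilon}\big)\,d\theta
\le s_n+\frac{2n^{-\alpha-\varepsilon}}{|I'|}\longrightarrow0,
$$
which proves the last assertion. \hfill$\square$

\subsection{Proof of Theorem~\ref{thm:B}}

Corollary~\ref{cor:D} gives $\frac12<\alpha_*<1$. If $|\theta-\beta|\ge n^{-\alpha_*}(\log n)^{K'}$, then $k\le C\log n$, and \eqref{eq:Dlow} gives $nD(\beta,\theta)\ge(\log n)^K$ provided $K'$ and $n$ are large. The bound on the posterior follows from Lemma~\ref{lem:post}.

By the last assertion of Theorem~\ref{thm:A}, it remains to find regular parameters in $\Theta$ whose exponents are arbitrarily close to $\alpha_*$. Fix $\beta_0\in\Theta$, $\nu\in\cM(\Omega_{\beta_0})$ and a large integer $m$. By \eqref{eq:rate} there is $u\in\cL^m_{\beta_0}$ with
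$$
\varphi_{\beta_0}(u)\ge m\,\gamma(\beta_0,\nu)-C\log m .
$$
Choose an interval $[\beta_1,\beta_2]\subset\Theta$ containing $\beta_0$, with $0<\beta_2-\beta_1<1/m$ and $k(\beta_1,\beta_2)\ge m$. Let $v=\iota(u)$, where $\iota$ is the map of Lemma~\ref{lem:pair}(c) for this pair. If $v=0^m$, replace it by $10^{m-1}$. In either case $v$ is not identically zero, $v^\infty\in\Omega_{\beta_1}$, and $\sum_i|u_i-v_i|\le C$. Comparing through the parameter $\beta_2$, parts (b) and (c) of Lemma~\ref{lem:add} show that $\varphi_\beta(v)\ge\varphi_{\beta_0}(u)-C\log m$ for every $\beta\in[\beta_1,\beta_2]$. By \eqref{eq:per},
\begin{equation}\label{eq:approx}
\gamma(\beta,\nu_v)\ge\gamma(\beta_0,\nu)-C\,\frac{\log m}m\qquad\text{for all }\beta\in[\beta_1,\beta_2].
\end{equation}

We now construct a regular parameter in $(\beta_1,\beta_2)$ with statistics $\nu_v$. Take $\beta'\in(\beta_1,\beta_2)$ and write $a'=a(\beta')$. Choose a large $r$ such that $a'_r\ne0$ and $a'_1\dots a'_r$ exceeds the corresponding prefix of $a(\beta_1)$. Put
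$$
a=a'_1\dots a'_r\,0^r\,v^\infty .
$$
For $j\ge r$ we have $\sigma^ja\in\Omega_{\beta_1}$, so $\sigma^ja\le a(\beta_1)<a$. For $0<j<r$, the first $r$ digits of $\sigma^ja$ are $a'_{j+1}\dots a'_r0^j$. This word is smaller than $a'_1\dots a'_r$, by (B1) and because $a'_r\ne0$. Hence (B3) gives a parameter $\beta$ with $a(\beta)=a$. Since $\sum_i a_i\beta^{-i}=1$, this parameter tends to $\beta'$ as $r\to\infty$, and so lies in $(\beta_1,\beta_2)$ for large $r$. The points $t_j(\beta)$, $j\ge1$, take finitely many values, all in $(0,1)$. Thus $\beta$ is regular with statistics $\nu_v$.

By \eqref{eq:approx}, the exponent of this parameter is at most $\alpha(\beta_0,\nu)+o(1)$ as $m\to\infty$. Since $\beta_0$ and $\nu$ were arbitrary, the proof is complete. \hfill$\square$

\end{document}
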